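# Multi-Task Differential Privacy One Task at a Time: A Direct-Sum Theorem for Statistical Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ learning tasks that draw data from overlapping subsets of $n$ users, under user-level differential privacy. How much is lost by training the tasks separately, and by not knowing which tasks will come next? When the samples are independent and $\varepsilon$ is constant, we show that the loss is only polylogarithmic, for arbitrary statistical tasks on an arbitrary task-user graph.

We give an $(\varepsilon,\delta)$-private algorithm that answers each task on arrival and uses logarithmically many extra samples per task. Up to a factor $1+o(1)$ and an additive $\delta$, its total risk is at most that of the best offline algorithm with privacy parameter $\varepsilon^3/\mathrm{polylog}(mn/\delta)$. The offline algorithm may couple the tasks in any way.

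The quantity to be budgeted is a user's *average influence* on each learner. Every private algorithm splits into separate learners whose influences have a small sum, and any such learners can be composed online with worst-case privacy. Budgeting privacy parameters instead can be polynomially worse.

## 1 Introduction

A person's data is rarely used to train just one model. A recommendation service fits a model for each item, and each user interacts with many items. User-level differential privacy (DP) must protect all of these contributions together, so tasks that are statistically unrelated compete for the same users.

Krichene et al. (2023) describe this setting by a bipartite graph $\Omega\subseteq[m]\times[n]$ between tasks and users. They attach a weight $w_{ij}$ to each edge and impose the Rényi DP (RDP) budget
$$\sum_{i:(i,j)\in\Omega} w_{ij}^2\le\beta\qquad\text{for every user }j. \tag{1}$$
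For convex losses on a random graph with skewed task sizes, they find the weights that minimize an upper bound on the total risk.

This leaves open whether dividing a budget is the right approach at all. An algorithm that sees all the data can correlate its noise, or use one task to decide how to treat another. The best division may also depend on tasks that do not exist yet, since catalogs keep growing. Outside special families of losses, it is not even clear what the optimal benchmark looks like.

We address these questions together, with no convexity or regularity assumption. We keep the form of (1), but replace $w_{ij}^2$ by the expected squared Hellinger distance that task $i$'s output moves when user $j$'s sample is redrawn. Although this is an average-case quantity, it governs worst-case privacy in both directions.

### 1.1 Contributions

1. **A composition theorem (Theorems 3.2 and 3.3).** Learners that are each private with parameter $\mathrm{poly}(\varepsilon)/\mathrm{polylog}$ can be composed online whenever every user's influences have a sum of that order. Privacy holds on all inputs. Distributional assumptions are needed only for utility.

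2. **A direct-sum theorem with online allocation (Theorems 4.1 and 4.2).** Every private offline algorithm can be replaced by separate learners that meet this influence budget. The learners can be chosen one at a time, without knowing future tasks. One online algorithm therefore competes with every offline algorithm, both in total risk and in meeting per-task targets.

3. **Consequences and limits (Section 5).** If each model has polylogarithmic description length and users participate at random, then $n/\mathrm{polylog}$ tasks can each be solved essentially as well as if they were alone. Any allocation obeying (1) can lose a factor $\tilde\Omega(\sqrt m)$ here. We also show that the composition theorem must lose a power of $\varepsilon$, and that online allocation must lose a logarithm.

The results are information-theoretic. Our algorithms do not run in polynomial time.

### 1.2 Related Work

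Bun, Nissim and Stemmer (2016) posed the direct-sum problem for private learning, in a model where tasks share their features. Their general upper bounds grow as $\sqrt m$. They show that this is necessary for agnostic learning, that thresholds need $\tilde\Omega(m^{1/3})$ users, and that point functions need no dependence on $m$. We assume independent samples, and give one criterion that covers all tasks and graphs. Some such assumption is needed: for queries on a common data set, the online and offline models are exponentially far apart (Bun, Steinke and Ullman, 2017).

Optimal composition (Kairouz et al., 2015) uses only the privacy parameters of the mechanisms. Individual filters (Feldman and Zrnic, 2021) and target charging (Cohen and Lyu, 2023) exploit more structure. Schedulers such as DPack (Tholoniat et al., 2022) allocate budgets to arriving jobs. These methods do not come with a comparison to all private algorithms for the same tasks. Average-case stability notions close to influence appear in Wang et al. (2016) and Feldman and Steinke (2018), as relaxations of DP.

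Our proofs borrow several ideas. The closest is the one-shot conversion of deletion stability into DP by Ghazi et al. (2023), which builds on propose-test-release (Dwork and Lei, 2009). Our stable sets follow theirs. The new difficulty is that online, the stable sets keep changing. We handle it by averaging over all of them, with the harmonic-sum analysis familiar from randomized halving. Embedding one task among simulated ones is the direct-sum method of information complexity (Bar-Yossef et al., 2004), which McGregor et al. (2010) connected to DP. Exponential prices come from online load balancing (Aspnes et al., 1997).

## 2 Preliminaries

### 2.1 Notation

Let $\Omega_i$ be the users of task $i$, let $n_i=|\Omega_i|$, and let $\Omega^j$ be the tasks of user $j$. For distributions $p,q$, let
$$H^2(p,q)=\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2.$$
We write $p\approx_{\varepsilon,\delta}q$ if $p(E)\le e^\varepsilon q(E)+\delta$ for all events $E$, and likewise with $p,q$ exchanged. We identify a randomized output with its law.

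Fix $\varepsilon,\delta\in(0,1]$ and a public bound $m$ on the number of tasks. Set
$$\Lambda=\Big\lceil\log_2\frac{8mn}{\delta}\Big\rceil,\qquad s=\Big\lceil\frac{64\Lambda}{\varepsilon}\Big\rceil,\qquad r=2s+1,$$
$$\eta=\frac{\varepsilon}{200\,r^2\Lambda^{3/2}},\qquad \delta_0=\frac{\delta\eta^2}{16m},\qquad b=r^2\eta^2\Lambda,\qquad \tau=16rb.$$
Here $\eta=\Theta(\varepsilon^3/\Lambda^{7/2})$ is the privacy parameter of a single learner, and $b=\Theta(\varepsilon^4/\Lambda^4)$ is a user's influence budget. Both depend only polylogarithmically on $m$.

### 2.2 User-Level Differential Privacy

Two inputs are *neighbors* if they differ only in the entries of one user, in any number of tasks.

**Definition 2.1.** An algorithm $M$ is $(\varepsilon,\delta)$-DP if $M(x)\approx_{\varepsilon,\delta}M(x')$ for all neighbors $x,x'$.

An *offline* algorithm receives all tasks and data at once. An *online* algorithm must answer task $i$ before it sees the description, users or data of any later task.

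### 2.3 Statistical Tasks

The public description of task $i$ consists of $\Omega_i$, a sample space $X_i$, an answer space $Y_i$, a family $\mathcal P_i$ of distributions on $X_i$, and a loss $\ell_i(P,x,y)\in[0,1]$. The loss is symmetric in the entries of $x\in X_i^{\Omega_i}$. It may be a population or an empirical excess risk, scaled by the importance of the task. We take $X_i,Y_i,\mathcal P_i$ to be finite. The bounds in Sections 3 and 4 do not depend on their sizes.

A *learner* is a randomized map $A:X_i^{\Omega_i}\to Y_i$. Its risk is
$$\mathrm{risk}_i(A,P)=\mathbb E_{x\sim P^{\Omega_i},\,y\sim A(x)}\,\ell_i(P,x,y).$$
Our algorithm also receives $r$ *reserve* entries per task, from a public set of users $B_i\subseteq[n]\setminus\Omega_i$. These are protected like all other entries. The same $r$ users may serve as the reserve for every task.

**Assumption 2.2.** All entries are independent, and those of task $i$ have a common unknown law $P_i\in\mathcal P_i$.

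The graph is arbitrary but public. Private random participation is covered by a symbol $\bot$ meaning "did not take part". Let every $\Omega_i$ contain all non-reserve users, and let $P_i$ put mass $1-p_i$ on $\bot$. This is the independent-coin version of the skewed graph of Krichene et al. (2023).

## 3 Budget Allocation via Influence

**Definition 3.1 (Influence).** Draw $x\sim P^{\Omega_i}$, and obtain $x^{(j)}$ by redrawing entry $j$. Define
$$c_j(A,P)=\mathbb E\,H^2\big(A(x),A(x^{(j)})\big),\qquad c_j(A)=\max_{P\in\mathcal P_i}c_j(A,P).$$
Both are zero for $j\notin\Omega_i$. The *load* of user $j$ is $\sum_i c_j(A_i)$.

A learner that is $(\alpha,\alpha w_{ij}^2)$-RDP in entry $j$ for all $\alpha>1$ has $c_j\le w_{ij}^2$. So (1) bounds the loads. The converse fails, because a sample may be decisive only rarely.

Simply running learners with small loads is not private. A user with unusual data could be decisive in every task. Removing such users is delicate too, since one user's data can change the influence of others. We therefore consider all small sets of users that could be responsible.

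For $R\subseteq[n]$ with $|R|\le r$, form $x_i[R]\in X_i^{\Omega_i}$ by replacing the entries of $R\cap\Omega_i$, in order, by the first entries of $B_i\setminus R$. There are enough of these, and the result does not depend on the data of $R$. Put $K_i^R=A_i(x_i[R])$. Call $R$ *$t$-stable* if
$$\sum_{i\le t}H^2\big(K_i^{R'},K_i^{R''}\big)\le\tau\qquad\text{for all }R',R''\supseteq R\text{ of size at most }r.$$
Let $d_t$ be the least size of a $t$-stable set. Sets of size $r$ are always stable, so $d_t\le r$.

> **Algorithm 1: Composition by influence**
>
> 1. Draw $\nu_0\sim\mathrm{Lap}(4/\varepsilon)$.
> 2. For $t=1,\dots,m$:
>    - Receive the learner $A_t$ and the data of task $t$. Draw $\nu_t\sim\mathrm{Lap}(8/\varepsilon)$.
>    - If $d_t>s$ or $d_t+\nu_t\ge s/2+\nu_0$, stop. Give fixed default answers from now on.
>    - Otherwise, draw $R$ uniformly among the $t$-stable sets of size $s$, and release $y_t\sim K_t^R$.

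The proofs of all results are in Appendix A.

**Theorem 3.2 (Privacy guarantee of Algorithm 1).** If every $A_t$ is $(\eta,\delta_0)$-DP, then Algorithm 1 is $(\varepsilon,\delta)$-DP. This holds for arbitrary data, even when the tasks, learners and data depend on earlier answers.

**Theorem 3.3 (Utility guarantee of Algorithm 1).** Suppose Assumption 2.2 holds. Fix $(\eta,\delta_0)$-DP learners $A_1,\dots,A_m$ with
$$\sum_{i\in\Omega^j}c_j(A_i)\le b\qquad\text{for every user }j. \tag{2}$$
Then the expected loss of Algorithm 1 on each task $i$ is at most
$$e^{r\eta}\,\mathrm{risk}_i(A_i,P_i)+\frac{\delta}{4m}.$$

**Remark 3.4.** Advanced composition would require a privacy parameter of about $\varepsilon/\sqrt{|\Omega^j|}$ per task. Here that parameter is nearly independent of the degree. Algorithm 1 does not need to know the families $\mathcal P_i$. It computes $n^{O(r)}$ Hellinger distances per task.

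## 4 Optimizing the Allocation Online

We now show that (2) is also necessary, up to the gap between $\eta$ and $\varepsilon$, and that it can be met online.

Let each task arrive with a risk target $\rho_i\in[0,1]$, where $\rho_i=1$ imposes nothing. An offline algorithm *meets the targets* if its expected loss on each task $i$ is at most $\rho_i$, for every $(P_1,\dots,P_m)\in\prod_i\mathcal P_i$. Our benchmark is
$$\mathrm{OPT}=\min_M\ \max_{P_1,\dots,P_m}\ \mathbb E\sum_i\ell_i(P_i,x_i,y_i).$$
The minimum is over all $(\eta,\delta_0)$-DP offline algorithms on $\Omega$ that meet the targets. We assume that one exists, which is automatic when all $\rho_i=1$.

Let $\mathcal A_i$ be the set of $(\eta,\delta_0)$-DP learners whose risk is at most $\rho_i$ on all of $\mathcal P_i$. Given user prices $\lambda\in\mathbb R_+^n$, define the single-task value
$$v_i(\lambda)=\min_{A\in\mathcal A_i}\ \max_{P\in\mathcal P_i}\Big[\mathrm{risk}_i(A,P)+\sum_j\lambda_j\,c_j(A,P)\Big]. \tag{3}$$
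This problem is convex in $A$. Averaging over permutations therefore gives a minimizer that is symmetric among users of equal price.

> **Algorithm 2: Online allocation of influence**
>
> 1. Set $u=24\Lambda^2\eta^2$, $\lambda_0=\delta/(12n\eta^2)$, and $L_j=0$ for all $j$.
> 2. For $i=1,\dots,m$:
>    - Set $\lambda_j=\lambda_0\,2^{\lfloor L_j/u\rfloor}$ for all $j$.
>    - Output a minimizer $A_i$ of (3) that is symmetric among users of equal price. If $\mathcal A_i$ is empty, output a constant learner.
>    - Add $c_j(A_i)$ to $L_j$ for all $j$.

Algorithm 2 reads only the public task descriptions.

**Theorem 4.1 (Direct sum).** The learners chosen by Algorithm 2 are $(\eta,\delta_0)$-DP and meet their targets. Every load is at most $24\Lambda^3\eta^2\le b$, and
$$\sum_i\max_{P\in\mathcal P_i}\mathrm{risk}_i(A_i,P)\le\Big(1+\frac1{3\Lambda}\Big)\mathrm{OPT}+\frac\delta2.$$

Passing these learners to Algorithm 1 gives our main result.

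**Theorem 4.2 (Privacy-utility trade-off of online multi-task learning).** The combined algorithm is online and $(\varepsilon,\delta)$-DP. Under Assumption 2.2, for every fixed sequence of tasks on every graph,
$$\mathbb E\sum_i\ell_i\le\Big(1+\frac1\Lambda\Big)\mathrm{OPT}+\delta,
\qquad
\mathbb E\,\ell_i\le\Big(1+\frac1\Lambda\Big)\rho_i+\frac\delta m\quad\text{for all }i.$$

For constant $\varepsilon$, these theorems characterize the achievable risk vectors, up to a polylogarithmic factor in the privacy parameter, a polynomial factor in $\delta$, and the reserve. A risk vector is achievable precisely when it is achieved by individually private learners with small loads.

**Remark 4.3.** For population losses, the gap between $\eta$ and $\varepsilon$ can be paid in users. Replace each user by $O(\varepsilon/\eta)$ users with the same tasks, and let an $(\varepsilon,\delta_0)$-DP offline algorithm use a random one of them. By amplification by subsampling it becomes $(\eta,\delta_0)$-DP, so Theorem 4.2 competes with it on the enlarged graph.

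## 5 Consequences Under Distribution Skew

To apply Theorem 3.3, one need not solve (3). Influence can be bounded by mutual information.

**Corollary 5.1 (Short models compose for free).** Suppose Assumption 2.2 holds and each loss depends only on $(P,y)$. Let $A_i$ be any $(\eta,\delta_0)$-DP learner on $\lfloor n_i/2\rfloor$ samples. Let $\iota_i=\max_P I(x;A_i(x))$, which is at most $\ln|Y_i|$. If
$$\sum_{i\in\Omega^j}\frac{\iota_i}{n_i}\le\frac b4\qquad\text{for every }j,$$
then an online $(\varepsilon,\delta)$-DP algorithm has expected loss at most $e^{r\eta}\mathrm{risk}_i(A_i,P_i)+\delta/(4m)$ on every task.

Under random participation, the condition reads $\sum_i\iota_i\le b(n-r)/4$. It does not involve the rates $p_i$. In this regime head and tail tasks need not be traded against each other, however many tasks a user joins.

**Example 5.2 (A polynomial gain over weights).** Let $\varepsilon$ be constant and $\delta=1/\mathrm{poly}(n)$. Take $m=n/\mathrm{polylog}(n)$ realizable classification tasks on the complete graph, with classes of size $\mathrm{poly}(n)$. Corollary 5.1 gives error $\tilde O(1/n)$ on every task. There are such tasks for which any separate learners obeying (1) with $\beta\le1$ have worst-case error at least $\sqrt m/(16n)=\tilde\Omega(n^{-1/2})$ on half of the tasks.

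Finally, neither of our two ingredients can be made lossless.

**Proposition 5.3 (Limits).**

(a) For large even $N$, there is a task with a $(200/N,0)$-DP learner on $N/2$ samples whose risk is at most $1/10$ and whose influences are at most $N^{-10}$, with the following property. Suppose an $(\varepsilon,\delta)$-DP algorithm, with $\varepsilon\le1/2$ and $\delta\le\varepsilon^2/(16N)$, has risk at most $1/10$ on each of $N$ copies shared by $N$ users. Then $\varepsilon=\Omega\big((N^3\log N)^{-1/4}\big)$.

(b) For every deterministic online rule that chooses learners meeting the targets, some sequence of at most $n^2$ tasks forces a load of $\Omega(\log n)$, although an offline choice has all loads at most $1$.

By (a), the learners in Section 3 cannot be allowed a privacy parameter above $\varepsilon^{4/3}$, up to logarithms. We do not know the best exponent between $4/3$ and $3$.

## 6 Conclusion

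For statistical tasks with independent samples, multi-task privacy reduces to single-task learning with a price on each user's influence. At constant $\varepsilon$, neither joint training nor knowledge of future tasks gains more than polylogarithmic factors.

Three questions remain. Can Algorithm 1 be made efficient? Can Theorem 4.2 hold with $\eta$ nearly linear in $\varepsilon$? What replaces influence when tasks share private features, or when the graph is both adversarial and private?

## Appendix A: Proofs

We use the following standard facts. $H$ is a metric. $H^2$ is jointly convex and does not increase under post-processing. Also $\mathrm{TV}\le H$, $H^2\le2\,\mathrm{TV}$ and $H^2\le\mathrm{KL}$.

Put $a=r\eta$ and $\delta_1=2r\delta_0\le\delta/(8m)$. By group privacy, an $(\eta,\delta_0)$-DP learner has $(a,\delta_1)$-close outputs on inputs that differ in at most $r$ entries.

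**Lemma A.1.** If $p\approx_{\gamma,\zeta}q$, there is a distribution $\tilde p$ with $\mathrm{TV}(p,\tilde p)\le\zeta$ and $e^{-\gamma}q\le\tilde p\le e^\gamma q$. If also $\gamma\le1/2$ and $\zeta\le\gamma^2/12$, then $H^2(p,q)\le\gamma^2$.

*Proof.* Clip $p$ pointwise to the band $[e^{-\gamma}q,e^\gamma q]$. This removes mass $\zeta_-\le\zeta$ and adds mass $\zeta_+\le\zeta$. The band contains the distribution $q$, so we can restore total mass one inside it with a further $\ell_1$ change of $|\zeta_+-\zeta_-|$. The total $\ell_1$ change is at most $2\max(\zeta_+,\zeta_-)\le 2\zeta$. Finally,
$$H^2(p,q)\le4\zeta+2(e^{\gamma/2}-1)^2\le\gamma^2.\qquad\square$$

### A.1 Theorem 3.2 (Privacy guarantee of Algorithm 1)

Fix a user $j$ and a deterministic adversary. Given the previous answers, it supplies the next task, its learner, and data $x_t,x_t'$ that differ only at $j$. Primes denote quantities computed from $x'$. We may assume that stopping is announced.

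**Step 1: the score has sensitivity one.** Whether $R$ is stable depends only on data outside $R$. Supersets of a stable set, up to size $r$, are stable. So if $R$ is $t$-stable for $x$ and $|R|<r$, then $R\cup\{j\}$ is $t$-stable for $x'$. Hence $|d_t-d'_t|\le1$.

Let $t_0$ be the first time with $d_t\ge s$, or $m+1$ if there is none. For $t<t_0$, both inputs have $t$-stable sets of size $s$. Let $K_t,K_t'$ be the resulting laws of $y_t$, given that the algorithm has not stopped.

**Step 2: the answer laws are close.** For $t<t_0$, let $\mathcal T_t$ be the set of pairs $(R,R')$ of size-$s$ sets that are $t$-stable for $x$ and $x'$ respectively. These sets are nonempty and decrease with $t$.

Fix a pair and let $U=R\cup R'\cup\{j\}$, so that $|U|\le r$. The inputs $x_t[R]$ and $x_t'[R']$ agree outside $U$. Averaging over pairs gives
$$K_t\approx_{a,\delta_1}K_t'. \tag{4}$$

Let $T(R,R')$ be the last time before $t_0$ at which the pair lies in $\mathcal T_t$. Since $x_t[U]=x_t'[U]$, stability on both sides and the triangle inequality give
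$$\sum_{t\le T(R,R')}H^2\big(A_t(x_t[R]),A_t(x'_t[R'])\big)\le4\tau.$$
By convexity, $H^2(K_t,K'_t)$ is at most the average of the $t$-th summand over $\mathcal T_t$. Therefore
$$\sum_{t<t_0}H^2(K_t,K_t')\le\sum_{(R,R')\in\mathcal T_1}\frac{4\tau}{|\mathcal T_{T(R,R')}|}.$$
List the pairs by decreasing $T(R,R')$. The $k$-th denominator is then at least $k$, and there are at most $n^{2s}$ pairs. So along every transcript,
$$\sum_{t<t_0}H^2(K_t,K_t')\le4\tau(1+2s\ln n)\le4\tau r\Lambda=\frac{\varepsilon^2}{625\Lambda}. \tag{5}$$

**Step 3: composition.** Let $\mu,\mu'$ be the laws of the sequences generated by $K_t,K_t'$ for $t<t_0$, followed by dummy answers. The stopping rule is ignored in this step.

Using (4) and Lemma A.1, replace each $K_t$ by $\tilde K_t$ with $|Z_t|\le a$, where $Z_t=\ln(\tilde K_t/K'_t)$. This changes $\mu$ by at most $m\delta_1$ in total variation. By (5),
$$\sum_{t<t_0} H^2(\tilde K_t,K_t')\le\frac{2\varepsilon^2}{625\Lambda}+4m\delta_1\le\frac{\varepsilon^2}{256\Lambda}.$$

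Take expectations under $\tilde K_t$, conditionally on the past. For $|z|\le1/2$ we have $z^2\le8(1-e^{-z/2})^2$, so $\mathbb EZ_t^2\le8H^2(\tilde K_t,K'_t)$. From $\mathbb Ee^{-Z_t}=1$ and $e^{-z}\le1-z+z^2$ we get $\mathbb EZ_t\le\mathbb EZ_t^2$. Let $\theta=4\Lambda/\varepsilon$, which satisfies $\theta\ge1$ and $\theta a\le1$. Then
$$\mathbb Ee^{\theta Z_t}\le1+2\theta^2\,\mathbb EZ_t^2\le\exp\big(16\theta^2H^2(\tilde K_t,K'_t)\big).$$
The corresponding supermartingale gives $\mathbb E\exp(\theta\sum_tZ_t)\le e^\Lambda$. Thus $\Pr[\sum_tZ_t>\varepsilon/2]\le e^{-\Lambda}$. For every function $F$ with values in $[0,1]$, it follows that
$$\mathbb E_\mu F\le e^{\varepsilon/2}\,\mathbb E_{\mu'}F+m\delta_1+e^{-\Lambda}. \tag{6}$$

**Step 4: stopping.** Fix a sequence of answers. Let $q_h,q'_h$ be the probabilities that the noisy test first fires at time $h$, with $h=m+1$ meaning never. This test is AboveThreshold, which is $(\varepsilon/2,0)$-DP for queries of sensitivity one at our noise scales (Dwork and Roth, 2014, Theorem 3.23). Hence $q_h\le e^{\varepsilon/2}q'_h$. Moreover,
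$$\Pr\big[\max_t|\nu_t|\ge s/4\big]\le(m+1)e^{-2\Lambda}\le2^{-\Lambda}. \tag{7}$$
Outside this event, $h\le t_0$ on input $x$.

For an event $E$, let $F=\sum_{h\le t_0}q_h\,\mathbf 1[(h,y_{<h})\in E]$, and define $F'$ in the same way with $q'_h$. Then
$$\Pr_x[E]\le\mathbb E_\mu F+2^{-\Lambda},\qquad F\le e^{\varepsilon/2}F',\qquad \mathbb E_{\mu'}F'\le\Pr_{x'}[E].$$
Together with (6), these give $\Pr_x[E]\le e^\varepsilon\Pr_{x'}[E]+\delta$. Exchanging $x$ and $x'$ completes the proof. $\square$

### A.2 Theorem 3.3 (Utility guarantee of Algorithm 1)

Fix $R$ with $|R|\le r$, and let $W_i=H^2(K_i^\emptyset,K_i^R)$. These variables are independent. By Lemma A.1 they lie in $[0,a^2]$.

Under Assumption 2.2, $x_i[R]$ is $x_i$ with the entries in $R\cap\Omega_i$ redrawn. Apply the Efron–Stein inequality in those entries to each coordinate of the vector $\sqrt{A_i(x_i)}$. This gives $\mathbb EW_i\le\sum_{j\in R}c_j(A_i)$. By (2), $\sum_i\mathbb EW_i\le rb$.

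Since $\mathbb Ee^{W_i/a^2}\le\exp(2\,\mathbb EW_i/a^2)$, Markov's inequality gives
$$\Pr\Big[\sum_iW_i>2rb+2r\Lambda a^2\Big]\le e^{-2r\Lambda}.$$
The threshold equals $\tau/4$. There are at most $(n+1)^r\le2^{r\Lambda}$ sets $R$. So with probability at least $1-2^{-\Lambda}$, all of them satisfy $\sum_iW_i\le\tau/4$. The triangle inequality then shows that $\emptyset$ is $m$-stable.

If in addition the event in (7) does not occur, the algorithm never stops and every set of size $s$ is stable throughout. It then coincides with the ideal process that always draws $R$ uniformly among all size-$s$ sets. Given the data, the ideal answer to task $i$ is $(a,\delta_1)$-close to $A_i(x_i)$. Hence
$$\mathbb E\,\ell_i\le e^a\,\mathrm{risk}_i(A_i,P_i)+\delta_1+2^{1-\Lambda}\le e^a\,\mathrm{risk}_i(A_i,P_i)+\frac{\delta}{4m}.\qquad\square$$

### A.3 Theorems 4.1 and 4.2 (Direct sum and privacy-utility trade-off)

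Let $M$ be an offline algorithm, and let $P=(P_1,\dots,P_m)$ be any distributions. Define a learner $M_i^P$ as follows: on input $x_i$, draw the data of the other tasks from their laws, run $M$, and return its $i$-th answer. This learner does not depend on $P_i$, and it inherits the privacy guarantee of $M$.

**Lemma A.2.** If $M$ is $(\gamma,\zeta)$-DP with $\gamma\le1/2$ and $\zeta\le\gamma^2/(16m)$, then for every user $j$,
$$\sum_ic_j(M_i^P,P_i)\le3\gamma^2.$$

*Proof.* Condition on the data of all other users. Let $z=(z_i)_{i\in\Omega^j}$ be the independent entries of user $j$, and let $M(z)$ be the law of the whole output. Put $G_i(z_i)=\mathbb E[M(z)\mid z_i]$. By convexity and post-processing, it suffices to bound $\sum_i\mathbb EH^2(G_i(z_i),G_i(z'_i))$, where $z'$ is an independent copy of $z$.

Fix any $z^0$ and let $Q=M(z^0)$. By Lemma A.1, each $M(z)$ is within $\zeta$ in total variation of a distribution $f_z\cdot Q$ with $e^{-\gamma}\le f_z\le e^\gamma$. Let $f_{i,z_i}=\mathbb E[f_z\mid z_i]$. For each output $y$, these conditional expectations are orthogonal after centering. Bessel's inequality gives
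$$\sum_i\mathrm{Var}\big(f_{i,z_i}(y)\big)\le\mathrm{Var}\big(f_z(y)\big)\le\sinh^2\gamma.$$
For $f,f'\ge e^{-\gamma}$ we have $(\sqrt f-\sqrt{f'})^2\le e^\gamma(f-f')^2/4$. Therefore
$$\sum_i\mathbb EH^2\big(f_{i,z_i}Q,\ f_{i,z'_i}Q\big)\le\tfrac12e^\gamma\sinh^2\gamma\le\gamma^2.$$
Finally, $H(G_i(z_i),f_{i,z_i}Q)\le\sqrt{2\zeta}$. The triangle inequality bounds the original sum by $2\gamma^2+16m\zeta\le3\gamma^2$. $\square$

**Lemma A.3.** For all $\lambda\in\mathbb R^n_+$, we have $\sum_iv_i(\lambda)\le\mathrm{OPT}+3\eta^2\sum_j\lambda_j$.

*Proof.* The set $\mathcal A_i$ is compact and convex, and the bracket in (3) is convex and continuous in $A$. By the minimax theorem there is a prior $\pi_i$ on $\mathcal P_i$ under which every $A\in\mathcal A_i$ has expected bracket at least $v_i(\lambda)$.

Let $M$ attain $\mathrm{OPT}$, and draw the $P_i\sim\pi_i$ independently. The learner $M_i^P$ belongs to $\mathcal A_i$ and is independent of $P_i$. Hence
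$$\sum_iv_i(\lambda)\le\mathbb E\Big[\sum_i\mathrm{risk}_i(M_i^P,P_i)+\sum_j\lambda_j\sum_ic_j(M_i^P,P_i)\Big].$$
The first sum is the total risk of $M$ under $P$. Lemma A.2 bounds the second. $\square$

*Proof of Theorem 4.1.* Let $\lambda^{(i)}$ be the prices used for task $i$. Define
$$V_t=\sum_{i\le t}v_i(\lambda^{(i)}),\qquad \Phi_t=\lambda_0\sum_j2^{L_j/u},$$
where the loads are taken after task $t$. We show by induction that all loads stay below $u\Lambda$.

Suppose this holds before task $t$. Then each task $i\le t$ sees at most $\Lambda$ distinct prices. By the symmetry of $A_i$, the function $P\mapsto c_j(A_i,P)$ is the same for all $j$ in a price class $C\subseteq\Omega_i$. So
$$\sum_{j\in C}\lambda_j^{(i)}c_j(A_i)=\max_P\sum_{j\in C}\lambda^{(i)}_jc_j(A_i,P)\le v_i(\lambda^{(i)}).$$
Lemma A.1 gives $c_j(A_i)\le\eta^2\le u$. Since $2^x-1\le x$ on $[0,1]$,
$$\Phi_i-\Phi_{i-1}\le\frac2u\sum_j\lambda^{(i)}_jc_j(A_i)\le\frac{2\Lambda}u\,v_i(\lambda^{(i)}).$$
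Summing, and substituting the values of $u$ and $\lambda_0$, we obtain
$$3\eta^2\Phi_t\le\frac\delta4+\frac{V_t}{4\Lambda}. \tag{8}$$

Prices only increase, and each $v_i$ is nonnegative and monotone in the prices. Lemma A.3 at $\lambda^{(t)}$ therefore gives $V_t\le\mathrm{OPT}+3\eta^2\Phi_t$. With (8), this yields
$$V_t\le\Big(1+\frac1{3\Lambda}\Big)\mathrm{OPT}+\frac\delta2. \tag{9}$$

As $\mathrm{OPT}\le m$, we have $V_t\le2m$. Then (8) gives $3\eta^2\Phi_t\le m/2$, that is, $\Phi_t/\lambda_0\le2mn/\delta<2^\Lambda$. So all loads remain below $u\Lambda=24\Lambda^3\eta^2\le b$, which completes the induction.

Since $\max_P\mathrm{risk}_i(A_i,P)\le v_i(\lambda^{(i)})$, the risk bound follows from (9). $\square$

*Proof of Theorem 4.2.* Privacy follows from Theorem 3.2, because Algorithm 2 reads no data. Theorem 4.1 verifies (2), so Theorem 3.3 applies. The stated bounds follow from $e^a(1+\frac1{3\Lambda})\le1+\frac1\Lambda$ and $e^a\frac\delta2+\frac\delta4\le\delta$. $\square$

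### A.4 Corollary 5.1 and Example 5.2

*Proof of Corollary 5.1.* Let $k=\lfloor n_i/2\rfloor$. Let $\bar A_i$ run $A_i$ on a uniformly random ordered tuple of $k$ distinct entries. It has the same privacy guarantee and risk as $A_i$, and it is symmetric in its users. We show that $\sum_jc_j(\bar A_i,P)\le4\iota_i$. Then $c_j(\bar A_i)\le4\iota_i/n_i$, and Theorems 3.2 and 3.3 apply.

We use the pairing of Steinke and Zakynthinou (2020). Draw the tuple by choosing $k$ disjoint pairs of users, and then one user from each pair by fair bits $\sigma_1,\dots,\sigma_k$. By convexity we may fix the pairs. Unpaired users have no influence.

Consider pair $l$, with entries $z,z'$. Let $G(z)$ be the output law given the other data when slot $l$ holds $z$, averaged over the other bits. Given all the data $x$, the output $Y$ has law $F=(G(z)+G(z'))/2$. By convexity, the two users of this pair have total influence at most $\mathbb EH^2(G(z),G(z'))$. On the other hand,
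$$I(\sigma_l;Y\mid x)=\tfrac12\,\mathbb E\big[\mathrm{KL}(G(z)\|F)+\mathrm{KL}(G(z')\|F)\big]\ge\tfrac14\,\mathbb EH^2(G(z),G(z')).$$
The bits are independent, and $Y$ depends on $(\sigma,x)$ only through the chosen tuple. Hence
$$\sum_lI(\sigma_l;Y\mid x)\le I(\sigma;Y\mid x)\le I(\sigma,x;Y)\le\iota_i.\qquad\square$$

*Proof for Example 5.2.* On $k$ samples, choose $h$ from the class $\mathcal H$ with probability proportional to $\exp(-\eta\cdot\mathrm{mistakes}(h)/2)$. This is $(\eta,0)$-DP. By realizability the normalizer is at least one. So the output has error above $\alpha$ with probability at most $|\mathcal H|\exp(-k\alpha(1-e^{-\eta/2}))$. The expected error is therefore $O((1+\ln|\mathcal H|)/(\eta k))$. Corollary 5.1 applies when $m\ln|\mathcal H|\le b(n-r)/4$.

For the lower bound, (1) with $\beta\le1$ gives $\sum_{i,j}w_{ij}\le n\sqrt m$. So half of the tasks have $\sum_jw_{ij}\le2n/\sqrt m$. Take two hypotheses that agree at a point $z_0$ and differ at a point $z_1$. Put mass $q=\sqrt m/(4n)$ on $z_1$ and the rest on $z_0$.

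Under the two labelings, each entry differs with probability $q$. Changing entry $j$ moves the output by at most $w_{ij}$ in total variation. For the tasks above, the two output laws are thus within $q\sum_jw_{ij}\le1/2$. Under one of the two labelings, the expected error is at least $q/4$. $\square$

### A.5 Proposition 5.3 (Limits)

Both parts use the task of estimating the bias $p\in[1/4,3/4]$ of a coin, with loss $|y-p|$. The family is a grid of biases containing both endpoints, and answers are multiples of $1/100$ in $[0,1]$.

We start with the usual fingerprinting calculation. Let $A$ use $N$ coin flips, and let $g(p)$ be its mean answer. Then $g'(p)$ is the sum over $j$ of the expected change in the answer when bit $j$ goes from $0$ to $1$. Since $\mathrm{TV}\le H$ and $2p(1-p)\ge1/3$,
$$g'(p)^2\le3N\sum_jc_j(A,\mathrm{Ber}(p)).$$
If $|g(p)-p|\le1/5$ at both endpoints, then $g'$ averages at least $1/5$. In that case
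$$\mathbb E_{p\sim\mathrm{Unif}[1/4,3/4]}\sum_jc_j(A,\mathrm{Ber}(p))\ge\frac1{75N}. \tag{10}$$

**(a)** Let the grid have spacing $\Delta=\Theta(\sqrt{\log N/N})$, with a large constant. Let $\psi$ be a $2$-Lipschitz function that equals each grid point within distance $\Delta/4$ of it. The learner applies $\psi$ to the mean of its $N/2$ samples, adds $\mathrm{Lap}(1/50)$ noise, and rounds. It is $(200/N,0)$-DP. By Hoeffding's inequality, $\psi$ returns exactly $p$ except with probability $N^{-11}$. This gives the risk and influence bounds.

Now let $M$ solve $N$ copies, and put $t=\min\{N,\lfloor(80\varepsilon N\Delta)^{-2}\rfloor\}$. Give the first $t$ tasks arbitrary biases in $[1/4,3/4]$, and keep the others on the grid. By Pinsker's inequality, rounding these biases to the grid changes the law of one user's data by at most $2\Delta\sqrt t$ in total variation. Changing one user's data moves the output law by at most $2\varepsilon$. So rounding moves the output law by at most $4\varepsilon N\Delta\sqrt t\le1/20$.

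Hence each $M_i^P$ with $i\le t$ satisfies the hypothesis of (10), whatever the other biases are. Averaging over independent uniform biases and applying Lemma A.2 gives
$$\frac t{75N}\le3\varepsilon^2N.$$
If $t=N$, this yields $\varepsilon=\Omega(N^{-1/2})$. If $t=0$, then $\varepsilon>1/(80N\Delta)$ by definition. Otherwise it yields $\varepsilon^4=\Omega(N^{-4}\Delta^{-2})$. Each case implies the claim.

**(b)** We use the halving adversary of Azar, Naor and Rom (1995). Assume $n$ is a large power of $4$, and start with $U=[n]$. In each phase, present $\lfloor|U|^2/10^4\rfloor$ coin tasks on $U$, with target $1/10$. Then replace $U$ by its more heavily loaded half. Stop when $|U|<\sqrt n$.

The total influence is Lipschitz in $p$, with a constant depending only on $n$. For a fine enough grid, (10) therefore shows that each learner has $\sum_jc_j(A)\ge1/(100|U|)$. The average load on $U$ thus rises by $\Omega(1)$ in each of $\Omega(\log n)$ phases.

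Offline, answer each task with the mean of the discarded half of $U$, plus $\mathrm{Lap}(1/50)$ noise, rounded. This meets the target. By Lemma A.1, each user in that half has influence at most $(100/|U|)^2$ per task. Every user is used in at most one phase, so all loads are at most $1$. $\square$
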